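\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Train}{\mathsf{Train}}

\title{Chord and Tangent: An Elementary Proof of the\\ End-to-End Risk Bound for Hopformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the end-to-end risk bound of \citet{zhang2026} for chronological Hopformer, a two-stage forecaster trained on a $\beta$-mixing panel. All constants are retained, no assumption is added, and no concentration, generalization, or coupling theorem is invoked. The main step uses a product of affine functions of the block losses, whose mean on fresh data is exactly one. Bounding the logarithm by a chord and a tangent then yields the mutual-information term. This removes Hoeffding's lemma, moment generating functions, parameter optimization, and the separate analysis of each frozen first-stage state. The same computation gives a fast rate at small oracle risk, and a bound on the actual training sample in which mixing coefficients are averaged over blocks instead of summed.
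\end{abstract}

\section{Introduction}

Two-stage forecasters first remove a covariate-driven trend and then learn the dynamics of what remains. A guarantee for such a method must account for the inexact trend, for overfitting in the second stage, and for dependence between training windows. \citet[Section~4.4]{zhang2026} control all three in one inequality for the chronological form of Hopformer. Their five-step proof rests on a propagation lemma, the independent-block lemma of \citet{yu1994}, and the generalization theorem of \citet{xu2017}. Applying the last result brings in the Donsker--Varadhan formula and Hoeffding's lemma. How much of this apparatus does the inequality need?

We prove the inequality directly from the definitions of $\beta$-mixing and mutual information. The key observation is that the learning step compares only two numbers: the expected training loss and the expected risk, each averaged over all randomness, including the first stage. These numbers determine one affine function that serves for every frozen state and every trained parameter. An affine function commutes with expectation, so an identity takes the place of the sub-Gaussian estimate.

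Theorem~\ref{thm:e2e} restates the bound, and Appendix~\ref{app:proof} contains its entire proof, with no auxiliary lemma. The theorem is due to \citet{zhang2026}; our contribution is the shorter derivation. Section~\ref{sec:refine} records two refinements that follow from the new proof and play no part in it.

\section{Related Work}

\paragraph{Information-Theoretic Generalization Bounds}
Extending \citet{russo2016}, \citet{xu2017} bound the expected generalization gap for sub-Gaussian losses. For bounded losses, one may instead split the information among individual samples and apply Pinsker's inequality to each \citep{bu2020,rodriguez2024}. The closest route to ours passes through the binary relative entropy \citep{catoni2007,mcallester2013,hellstrom2022,frey2026}. It combines an exponential-moment bound, a change of measure, convexity of a comparator, and a supremum over the comparator's parameter. Our inequality~\eqref{eq:kl} is a conditional form of that known bound, and our derivation condenses that argument. The chord estimate, and the passage from binary relative entropy to a square, go back at least to \citet{hoeffding1963}.

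\paragraph{Concentration by Betting}
Mean-one products of affine factors are the wealth processes of \citet{kelly1956}. They underlie confidence sequences for bounded means \citep{waudby2020,ryu2022} and high-probability PAC-Bayes bounds \citep{jang2023}. We borrow this device. Since our target is an expectation, the bet can be fixed in advance, and no adaptive strategy or regret bound is required.

\paragraph{Learning from Mixing Sequences}
Comparing separated blocks with independent ones is classical \citep{eberlein1984,yu1994}. Our first step is the telescoping behind that comparison, carried out on the risk itself. \citet{abeles2024} use delayed online learning to obtain generalization bounds that pay a mixing coefficient only once, under an almost-sure condition on conditional losses. Proposition~\ref{prop:actual} has a similar feature under $\beta$-mixing.

\section{Method}

\subsection{Proof Overview}
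The proof is a chain of three comparisons. We replace the training blocks by independent copies, one at a time. We then compare the resulting risk with its training loss. Finally, we compare that training loss with the oracle benchmark, using the same triangle inequality as \citet{zhang2026}. Table~\ref{tab:compare} lists what each comparison requires once citations are unfolded. Most of the saving is in the second.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Comparison & \citet{zhang2026} & This paper\\
\midrule
Dependence & Decouple the state from the blocks; split the blocks by induction; recombine the joint laws; contract total variation & One telescoping sum of risks\\[3pt]
Learning & Disintegrate the information over states; Hoeffding's lemma; tensorize moment generating functions; Donsker--Varadhan; optimize a parameter; Jensen's inequality over states & One mean-one product; chord and tangent of $\log$; $u(1-u)\le1/4$\\[3pt]
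Trend error & Triangle inequality in $L^2$ & The same\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The Affine Factor}
For $0<x<y<1$ and $u\in[0,1]$, define
\begin{equation}\label{eq:phi}
\varphi(u):=u\,\frac xy+(1-u)\,\frac{1-x}{1-y},\qquad
c(u):=u\log\frac xy+(1-u)\log\frac{1-x}{1-y}.
\end{equation}
Both functions are affine and decreasing, $\varphi$ is positive, and $\varphi(y)=1$. The function $c$ is the chord of the concave function $\log\varphi$, so $c\le\log\varphi$. We will take $x$ just above the normalized training loss and $y$ just below the normalized risk. The slack serves only to avoid the endpoints $0$ and $1$.

\section{Theoretical Analysis}

\subsection{Setting}

We work in the model of \citet{zhang2026}. Appendix~\ref{app:ass} states the assumptions.

\paragraph{Panel and frozen state.}
The raw panel is $O_t^0=\{(Y^0_{i,t},Z_{i,t})\}_{i=1}^N$, $t\in\mathbb Z$. Stage~I ends at time $t_A$ and produces a state $F$. This state determines time-homogeneous scaling maps $Y^0_{i,t}\mapsto Y_{i,t}$, a trend predictor $\widehat m$, and a class of residual forecasters $f_w:\RR^L\to\RR^H$, $w\in\Omega(F)$. All maps act series by series, and dependence on $F$ is usually suppressed. The symbol $\EE_\star$ denotes integration over a fresh copy of the raw panel with all fitted quantities held fixed.

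\paragraph{Residuals and risks.}
For $V\in\RR^{N\times k}$, let $\|V\|_N^2=N^{-1}\sum_{i,j}V_{i,j}^2$. The oracle trend has coordinates $m_{\star,i}(z)=\EE_\star[Y_{i,t}\mid Z_{i,t}=z]$. Put $R_t=Y_t-m_\star(Z_t)$, $\widehat R_t=Y_t-\widehat m(Z_t)$, and $\Delta_t=R_t-\widehat R_t$. For any of these sequences, superscripts mark the history and the target at origin $t$, as in $R_t^-=R_{t-L:t-1}$ and $R_t^+=R_{t:t+H-1}$. The trend error, end-to-end risk, and oracle-residual risk are
\[
\delta_1(\widehat m)=\EE_\star\|\Delta_t\|_N^2,\qquad
R_E(\widehat m,w)=\EE_\star\|\widehat R_t^+-f_w(\widehat R_t^-)\|_N^2,\qquad
R_R(w)=\EE_\star\|R_t^+-f_w(R_t^-)\|_N^2.
\]

\paragraph{Training blocks.}
Stage~II uses blocks $\mathcal B_1<\dots<\mathcal B_{m_2}$, each of $a_2$ consecutive origins. Block $b$ reads the raw data $X_b=O^0_{J_b}$ on the interval $J_b=\bigcup_{t\in\mathcal B_b}\{t-L,\dots,t+H-1\}$. Its examples $U_b=(\widehat R_t^-,\widehat R_t^+)_{t\in\mathcal B_b}$ are obtained from $(F,X_b)$ by a map that does not depend on $b$. With $U=(U_1,\dots,U_{m_2})$, set
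\[
V(w;U_b)=\frac1{a_2}\sum_{t\in\mathcal B_b}\|\widehat R_t^+-f_w(\widehat R_t^-)\|_N^2,\qquad
\widehat L_2(w;U)=\frac1{m_2}\sum_{b=1}^{m_2}V(w;U_b).
\]
Training with seed $\xi$ returns $\widehat w=\Train(U;F,\xi)$, whose risk is $R_H=R_E(\widehat m,\widehat w)$.

\paragraph{Independent copies.}
Let $X_b',X_b''$, $1\le b\le m_2$, be copies of $X_1$, independent of one another and of everything above. Form $U'$ and $U''$ from them using the same $F$, and let $w'=\Train(U';F,\xi)$. The triple $(F,U',w')$ has the auxiliary law $Q$ of \citet{zhang2026}. Given $F$, the sample $U''$ is distributed as $U'$ and is independent of $w'$. The conditional mutual information, in nats, is therefore
\begin{equation}\label{eq:info}
I:=I(U';w'\mid F)=\mathrm{KL}\bigl(P_{F,U',w'}\,\big\|\,P_{F,U'',w'}\bigr).
\end{equation}

\subsection{End-to-End Guarantee}

With the constants $C,D,K$ of Assumption~\ref{ass:reg}, write $B_2=H(2C+D)^2$ and $a_{H,L}=\sqrt H+K\sqrt L$. Let $R_R^\star(F)=\inf_{w\in\Omega(F)}R_R(w)$, and define the benchmark
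\[
A:=\EE\Bigl[\Bigl(\sqrt{R_R^\star(F)}+a_{H,L}\sqrt{\delta_1(\widehat m)}\Bigr)^2\Bigr].
\]

\begin{theorem}[End-to-end risk; \citealp{zhang2026}]\label{thm:e2e}
Suppose Assumptions~\ref{ass:mix} and~\ref{ass:reg} hold, and set $G_2=B_2\sqrt{I/(2m_2)}$ and $\tau_2=\min\{1,\beta(d_{AR})+(m_2-1)\beta(s_2)\}$. Then
\[
\EE R_H\le A+G_2+\varepsilon_o+B_2\tau_2.
\]
\end{theorem}

The three steps in Appendix~\ref{app:proof} contribute $B_2\tau_2$, $G_2$, and $A+\varepsilon_o$, in that order.

\subsection{Two Refinements}\label{sec:refine}

Changing one scalar estimate in the proof makes the information term adapt to the size of the benchmark.

\begin{corollary}[Small-risk bound]\label{cor:fast}
Under the same assumptions,
\[
\EE R_H\le\Bigl(\sqrt{A+\varepsilon_o}+\sqrt{B_2I/m_2}\Bigr)^2+B_2\tau_2.
\]
\end{corollary}

When $A+\varepsilon_o=O(B_2I/m_2)$, the learning cost is thus of order $B_2I/m_2$. The affine product also works with conditional means, so the algorithm can be analyzed on the sample it actually receives.

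\begin{proposition}[Bound on the dependent sample]\label{prop:actual}
Suppose Assumptions~\ref{ass:mix} and~\ref{ass:reg} hold, with $(U,\widehat w)$ in place of $(U',w')$ in part~(d). Let $\bar\beta=[\beta(d_{AR})+(m_2-1)\beta(s_2)]/m_2$. Then
\[
\EE R_H\le A+B_2\sqrt{I(U;\widehat w\mid F)/(2m_2)}+\varepsilon_o+2B_2\bar\beta.
\]
\end{proposition}

Here the dependence cost stays below $2B_2\max\{\beta(d_{AR}),\beta(s_2)\}$ however many blocks are used. The information and optimization terms refer to a different law, so this result complements Theorem~\ref{thm:e2e}. Appendix~\ref{app:refine} proves both refinements.

\section{Discussion and Conclusion}

The end-to-end bound for chronological Hopformer follows from a telescoping sum, a mean-one product, and the triangle inequality. Choosing the affine factor from unconditional averages lets one computation cover all first-stage states. The chord requires bounded losses, which the theorem already assumes. Like the original analysis, ours concerns the chronological estimator and makes no claim about in-sample residualization or nonstationary panels.

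\appendix
\section{Assumptions and Proofs}

\subsection{Model and Assumptions}\label{app:ass}

These are the hypotheses of \citet{zhang2026}, omitting clauses on the internal construction of Stage~I that the proof does not use. Their $\widehat m$ is a convex combination of candidates clipped to $[-C,C]$, so it satisfies~(a).

\begin{assumption}[Stationarity and mixing]\label{ass:mix}
The process $O^0$ is strictly stationary. With $\|P-P'\|_{\mathrm{TV}}=\sup_E|P(E)-P'(E)|$, the coefficients
\[
\beta(k)=\sup_t\bigl\|P_{O^0_{-\infty:t},\,O^0_{t+k:\infty}}-P_{O^0_{-\infty:t}}\otimes P_{O^0_{t+k:\infty}}\bigr\|_{\mathrm{TV}}
\]
tend to zero.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
There are deterministic constants $C>0$ and $D,K,\varepsilon_o\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] For every state, on fresh as well as observed data, $|Y_{i,t}|\le C$ and $|\widehat m|\le C$. Every output coordinate of every $f_w$ lies in $[-D,D]$.
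\item[(b)] Every $f_w$ is $K$-Lipschitz on $[-2C,2C]^{N\times L}$, with the norm $\|\cdot\|_N$ on inputs and outputs.
\item[(c)] The time $t_A$ and the blocks are deterministic, with $\min J_1-t_A\ge d_{AR}\ge1$ and $\min J_b-\max J_{b-1}\ge s_2\ge1$ for $b\ge2$. The state $F$ is a function of $O^0_{-\infty:t_A}$ and upstream randomness $\zeta$. The panel, $\zeta$, and $\xi$ are independent.
\item[(d)] The algorithm takes values in the nonempty class $\Omega(F)$, the maps, losses, and infima involved are measurable, and
\[
\EE\Bigl[\widehat L_2(w';U')-\inf_{w\in\Omega(F)}\widehat L_2(w;U')\Bigr]\le\varepsilon_o.
\]
\end{enumerate}
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:e2e}}\label{app:proof}

Write $n=m_2$ and $B=B_2$. By~(a), the entries of $R_t$ and $\widehat R_t$ lie in $[-2C,2C]$, so all losses and risks lie in $[0,B]$. By stationarity, the loss of a fixed $w$ on a fresh block has mean $R_E(\widehat m,w)$. Put
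\[
v_b=\frac{V(w';U_b')}B,\qquad r=\frac{R_E(\widehat m,w')}B,\qquad p=\frac1n\sum_{b=1}^n\EE v_b,\qquad q=\EE r.
\]
We prove the three inequalities in the chain
\begin{equation}\label{eq:chain}
\EE R_H-B\tau_2\ \le\ Bq\ \le\ Bp+G_2\ \le\ A+\varepsilon_o+G_2.
\end{equation}

\emph{Step 1 (swap one block at a time).}
Let $w_b=\Train(U_1,\dots,U_b,U'_{b+1},\dots,U'_n;F,\xi)$, so that $w_0=w'$ and $w_n=\widehat w$. Fix $b\ge1$. Take $(t,k)=(t_A,d_{AR})$ if $b=1$, and $(t,k)=(\max J_{b-1},s_2)$ otherwise. Integrating out $\zeta,\xi,X'_{b+1},\dots,X'_n$ gives a single function $g$, with values in $[0,B]$, such that
\[
\EE R_E(\widehat m,w_b)-\EE R_E(\widehat m,w_{b-1})=\EE g(O^0_{-\infty:t},X_b)-\EE g(O^0_{-\infty:t},X_b').
\]
The block $X_b$ is part of $O^0_{t+k:\infty}$, and $X_b'$ is an independent copy of it. The two terms on the right therefore integrate $g=\int_0^B\mathbf 1\{g>s\}\,ds$ against the two measures defining $\beta(k)$, and differ by at most $B\beta(k)$. Summing over $b$, and noting that the total is also at most $B$, gives the first inequality in~\eqref{eq:chain}.

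\medskip
\emph{Step 2 (chord and tangent).}
We may assume $p<q$ and $I<\infty$. Choose $p<x<y<q$, take $\varphi$ and $c$ from~\eqref{eq:phi}, and set
\[
W=W(F,U',w'):=\prod_{b=1}^n\frac{\varphi(v_b)}{\varphi(r)}.
\]
If $U'$ is replaced by $U''$ while $w'$ is kept, the factors become independent given $(F,w')$, and each has conditional mean one because $\varphi$ is affine. Hence $\EE W(F,U'',w')=1$. Let $h$ be the density of $P_{F,U',w'}$ with respect to $P_{F,U'',w'}$, evaluated at $(F,U',w')$. Then $h>0$ almost surely, $\EE\log h=I$ by~\eqref{eq:info}, and $\EE[W/h]\le\EE W(F,U'',w')=1$.

The chord bound $c\le\log\varphi$ and the tangent bound $\log z\le z-1$ give, pointwise,
\begin{align*}
\sum_b c(v_b)\le\sum_b\log\varphi(v_b)&=\log h+\log(W/h)+n\log\varphi(r)\\
&\le\log h+(W/h-1)+n(\varphi(r)-1).
\end{align*}
Take expectations. Since $c$ and $\varphi$ are affine, we obtain $nc(p)\le I+n(\varphi(q)-1)$. Since they are decreasing, $c(p)\ge c(x)$ and $\varphi(q)\le\varphi(y)=1$. Therefore
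\begin{equation}\label{eq:kl}
\frac In\ \ge\ c(x)=\int_x^y\Bigl(\frac{1-x}{1-u}-\frac xu\Bigr)du=\int_x^y\frac{u-x}{u(1-u)}\,du\ \ge\ 2(y-x)^2,
\end{equation}
using $u(1-u)\le1/4$. Letting $x\downarrow p$ and $y\uparrow q$ gives $q-p\le\sqrt{I/(2n)}$, the second inequality in~\eqref{eq:chain}.

\medskip
\emph{Step 3 (compare with the oracle).}
Fix $F$ and $w\in\Omega(F)$. Since $\widehat R=R-\Delta$, part~(b) gives
\[
\|\widehat R_t^+-f_w(\widehat R_t^-)\|_N\le\|R_t^+-f_w(R_t^-)\|_N+\|\Delta_t^+\|_N+K\|\Delta_t^-\|_N.
\]
By stationarity, the terms on the right have $L^2$ norms $\sqrt{R_R(w)}$, $\sqrt{H\delta_1(\widehat m)}$, and $K\sqrt{L\delta_1(\widehat m)}$ under $\EE_\star$. Integrating over $X'$ with $F$ fixed, and using the triangle inequality in $L^2$, we get
\[
\EE_{X'}\inf_{\widetilde w\in\Omega(F)}\widehat L_2(\widetilde w;U')\le R_E(\widehat m,w)\le\Bigl(\sqrt{R_R(w)}+a_{H,L}\sqrt{\delta_1(\widehat m)}\Bigr)^2.
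\]
Let $R_R(w)$ decrease to $R_R^\star(F)$, average over $F$, and apply~(d). This yields $Bp=\EE\widehat L_2(w';U')\le A+\varepsilon_o$, the last inequality in~\eqref{eq:chain}. \hfill$\square$

\subsection{Proofs of the Refinements}\label{app:refine}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
The integrand in~\eqref{eq:kl} is at least $1-x/u\ge1-\sqrt{x/u}$, and the last expression integrates over $[x,y]$ to $(\sqrt y-\sqrt x)^2$. Step~2 therefore also gives $\sqrt q\le\sqrt p+\sqrt{I/n}$. Combine this with Steps~1 and~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:actual}]
The blocks take values in a Euclidean space, so we may fix regular conditional laws $\nu_b$ of $U_b$ given $(F,U_{<b})$, and $\nu$ of $U_b'$ given $F$. Let $\eta_b=\|\nu_b-\nu\|_{\mathrm{TV}}$. Its mean is the total variation distance between the laws of $(F,U_{<b},U_b)$ and $(F,U_{<b},U_b')$. The single swap of Step~1, applied to indicators, thus gives $n^{-1}\sum_b\EE\eta_b\le\bar\beta$. The conditional means $r_b(w)=B^{-1}\int V(w;u)\,\nu_b(du)$ satisfy
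\begin{equation}\label{eq:cond}
|Br_b(w)-R_E(\widehat m,w)|\le B\eta_b\qquad\text{for all }w\in\Omega(F).
\end{equation}

Now redefine $v_b=V(\widehat w;U_b)/B$, $p=n^{-1}\sum_b\EE v_b$, $q=n^{-1}\sum_b\EE r_b(\widehat w)$, and
\[
W=\prod_b\frac{\varphi(v_b)}{\varphi(r_b(\widehat w))}.
\]
Under the reference law in $I(U;\widehat w\mid F)$, the sample and the parameter are independent given $F$. Integrating out $U_n,\dots,U_1$ in turn shows that $W$ has mean one under that law. The computation in Step~2, with $\sum_b\log\varphi(r_b(\widehat w))$ in place of $n\log\varphi(r)$, yields $q-p\le\sqrt{I(U;\widehat w\mid F)/(2n)}$.

Applying~\eqref{eq:cond} at $\widehat w$ gives $\EE R_H\le Bq+B\bar\beta$. Integrating it against the kernels $\nu_1,\dots,\nu_n$ gives, for every $w\in\Omega(F)$,
\[
\EE[\widehat L_2(w;U)\mid F]\le R_E(\widehat m,w)+\frac Bn\sum_b\EE[\eta_b\mid F].
\]
The argument of Step~3 then gives $Bp\le A+\varepsilon_o+B\bar\beta$. Combining the three estimates completes the proof.
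\end{proof}

\end{document}
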